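# SEQUENCING BY INSERTIONS: A SHORT PROOF OF THE GILMORE–GOMORY THEOREM

Claude

*Autonomous unpublished manuscript*

January 1, 2027

> Gilmore and Gomory solved the traveling salesman problem for a machine with one real state variable, when the cost densities for raising and lowering the state are integrable and have a nonnegative sum. We give a short, self-contained proof, under the same assumptions, that their tour is minimal. It rests on one formula, the cost of inserting a new largest index into a cycle of a permutation. Their tour is made by insertions that each cost exactly one arc of a spanning tree. Every tour is made by insertions that together cost at least as much as some spanning tree. The same insertions prove their bottleneck theorem, in which one density is zero and the other nonnegative.

A MACHINE whose state is a real number is to process $N$ jobs in cyclic order. Job $i$ begins in state $A_i$ and ends in state $B_i$. When job $j$ follows job $i$, the state is moved from $B_i$ to $A_j$ at the cost

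$$c_{ij}=\int_{B_i}^{A_j}f(x)\,dx\quad\text{if }A_j\ge B_i,\qquad c_{ij}=\int_{A_j}^{B_i}g(x)\,dx\quad\text{if }B_i>A_j. \tag{1}$$

The functions $f$ and $g$ are integrable. Either may take negative values, but

$$f(x)+g(x)\ge 0. \tag{2}$$

One may think of a hoist that carries load $i$ from height $A_i$ to height $B_i$, with $f$ and $g$ pricing its empty trips up and down.

A permutation $\psi$ gives each job $i$ a successor $\psi(i)$ and has cost $c(\psi)=\sum_i c_{i\psi(i)}$. It is a *tour* if it consists of one cycle. Gilmore and Gomory [6] construct a tour of least cost as follows.

Number the jobs so that $B_1\le\cdots\le B_N$, and choose a permutation $\varphi$ with $A_{\varphi(1)}\le\cdots\le A_{\varphi(N)}$. Ties may be broken in any way. Let $G_\varphi$ be the undirected graph on $1,\dots,N$ in which each $i$ is joined to $\varphi(i)$. For $1\le q<N$, let $R_q$ be an additional arc joining $q$ and $q+1$, with cost

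$$w_q=\int_{\max(B_q,\,A_{\varphi(q)})}^{\min(B_{q+1},\,A_{\varphi(q+1)})}\{f(x)+g(x)\}\,dx \tag{3}$$

if the upper limit exceeds the lower, and $w_q=0$ otherwise. A *spanning tree* is a set $\tau$ of these arcs that makes $G_\varphi$ connected and has no proper subset that does so. Its cost $w(\tau)$ is the sum of the costs of its arcs.

Call $q$ of *type 1* if $B_q\le A_{\varphi(q)}$, and of *type 2* otherwise. Let the arcs of $\tau$ have the indices $i_1>\cdots>i_l$ of type 1 and $j_1<\cdots<j_m$ of type 2. Writing $\alpha_q$ for the interchange of $q$ and $q+1$, and composing from right to left, put†

$$\psi_\tau=\varphi\,\alpha_{i_1}\cdots\alpha_{i_l}\,\alpha_{j_1}\cdots\alpha_{j_m}. \tag{4}$$

The main theorem of reference 6, Theorem 5 there, says that $\psi_\tau$ is a minimal cost tour whenever $\tau$ is a minimal cost spanning tree.

Our plan is to write each permutation as $\varphi\sigma$ and to grow $\sigma$ from the identity by inserting one index at a time. The next section finds the cost of an insertion. The third section uses it to evaluate $\psi_\tau$, and the fourth uses it to bound every tour from below, which completes the proof. The fifth section treats the bottleneck problem. The last contains an example and a comparison with earlier proofs.

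† This is the order in the algorithm of reference 6 (steps T2–T4), in its numerical example, and in the proof of its Lemma 5. The statement of its Theorem 3 has the inequalities reversed, evidently by a misprint. For $B=(0,2,4)$, $A=(1,3,5)$, $f=1$, $g=0$, the order (4) costs 5 and the reversed order costs 6.

## INSERTIONS AND THEIR COSTS

WE FIRST remove the integrals. Let $F$ and $H$ be indefinite integrals of $f$ and $f+g$. In both cases of (1),

$$c_{ij}=H(\max(B_i,A_j))-H(A_j)+F(A_j)-F(B_i).$$

When these costs are summed along a permutation, the last three terms contribute a total $K$ that does not depend on the permutation. Put

$$b_q=H(B_q),\qquad a_q=H(A_{\varphi(q)}),\qquad u_q=\max(a_q,b_q),\qquad v_q=\min(a_q,b_q).$$

By (2), $H$ is nondecreasing. So these four sequences are nondecreasing, and with $x^+=\max(x,0)$ we have

$$c(\varphi\sigma)=K+\sum_i\max(b_i,a_{\sigma(i)}),\qquad w_q=(v_{q+1}-u_q)^+. \tag{5}$$

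We picture $\sigma$ as the set of arrows $i\to\sigma(i)$, an arrow $i\to j$ costing $\max(b_i,a_j)$.

Suppose that $\sigma$ fixes $n,n+1,\dots,N$. Take $i<n$ and let $j=\sigma(i)$. Then $j<n$, and $j=i$ is allowed. To *insert $n$ between $i$ and $j$* is to replace the arrows $i\to j$ and $n\to n$ by $i\to n$ and $n\to j$. The *cost* of the insertion is the resulting increase in $c(\varphi\sigma)$.

**LEMMA 1.** *Inserting $n$ between $i$ and $j$ costs $\bigl(v_n-\max(b_i,a_j)\bigr)^+$.*

*Proof.* Let $t=\max(b_i,a_j)$. The old arrows cost $u_n$ and $t$. Since $a_j\le a_n$ and $b_i\le b_n$, the new arrows cost

$$\max(b_i,a_n)=\max(t,a_n)\quad\text{and}\quad\max(b_n,a_j)=\max(t,b_n).$$

In one order or the other, these are $\max(t,u_n)=u_n$ and $\max(t,v_n)$. The increase is therefore $\max(t,v_n)-t$. ∎

## FROM A TREE TO A TOUR

THE ORDER of the factors in (4) has a simple meaning. It inserts $q+1$ just before $q$ when $q$ is of type 1, and just after $q$ when $q$ is of type 2.

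**THEOREM 1.** *For every spanning tree $\tau$, the permutation $\psi_\tau$ is a tour of cost $c(\varphi)+w(\tau)$.*

*Proof.* To find the cost, build the product of interchanges in (4) from the middle outward. Start with $\sigma$ the identity and take the arcs $R_q$ of $\tau$ in increasing order of $q$. When $q$ is reached, $\sigma$ fixes $q+1,\dots,N$.

(a) If $q$ is of type 1, $\sigma$ becomes $\alpha_q\sigma$. This inserts $q+1$ between $i=\sigma^{-1}(q)$ and $j=q$, and $b_i\le b_q\le a_q$.

(b) If $q$ is of type 2, $\sigma$ becomes $\sigma\alpha_q$. This inserts $q+1$ between $i=q$ and $j=\sigma(q)$, and $a_j\le a_q\le b_q$.

In both cases $\max(b_i,a_j)=u_q$, so by Lemma 1 and (5) the step costs $w_q$.

To see that $\psi_\tau$ is a tour, read (4) from left to right, adding $R_q$ to $G_\varphi$ as the factor $\alpha_q$ is reached. At the start, the components of the graph are the cycles of the permutation. Each $R_q$ joins two different components, since otherwise it could be dropped from $\tau$. Multiplying on the right by $\alpha_q$ exchanges the successors of $q$ and $q+1$, and so splices the corresponding two cycles into one. Thus cycles and components agree throughout, and at the end there is only one. ∎

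## FROM A TOUR TO A TREE

EVERY permutation $\sigma$ can be reached from the identity by insertions. For if $n$ is the largest index that $\sigma$ moves, replacing its arrows $i\to n\to j$ by $i\to j$ and $n\to n$ undoes an insertion and lowers the largest moved index.

Now let $\psi$ be any tour, and take a sequence of insertions leading to $\sigma=\varphi^{-1}\psi$. Say that the insertion of $n$ between $i$ and $j$ *covers* the arcs $R_q$ with

$$\max(i,j)\le q<n. \tag{6}$$

Let $S$ be the set of arcs covered by at least one insertion in the sequence.

**LEMMA 2.** *$S$ contains a spanning tree.*

*Proof.* At every stage, the two ends of each arrow are connected by arcs of $S$. This is trivial for the identity. When $n$ is inserted between $i$ and $j$, these two are already connected, and the covered arcs connect $n$ to the larger of them, so the property persists.

Hence $S$ connects each $p$ to $\sigma(p)$, while $G_\varphi$ joins $\sigma(p)$ to $\varphi\sigma(p)=\psi(p)$. Since $\psi$ is a tour, $S$ makes $G_\varphi$ connected. ∎

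**LEMMA 3.** *An insertion costs at least the total cost of the arcs it covers.*

*Proof.* By (5), $w_q$ is the length of the possibly empty interval $u_q<x<v_{q+1}$. These intervals are disjoint, because $v_{p+1}\le v_q\le u_q$ for $p<q$. Those that satisfy (6) lie in the interval $\max(b_i,a_j)<x<v_n$, whose length is the cost of the insertion by Lemma 1. ∎

Let $\tau$ be a minimal cost spanning tree. All $w_q$ are nonnegative, so Lemma 3, Lemma 2 and Theorem 1 give in turn

$$c(\psi)\ \ge\ c(\varphi)+w(S)\ \ge\ c(\varphi)+w(\tau)\ =\ c(\psi_\tau).$$

This proves the theorem of Gilmore and Gomory.

**THEOREM 2.** *Let the costs be given by (1), with $f$ and $g$ integrable and $f+g\ge0$. If $\tau$ is any minimal cost spanning tree, then the permutation $\psi_\tau$ of (4) is a minimal cost tour, and its cost is $c(\varphi)+w(\tau)$.*

## THE BOTTLENECK PROBLEM

REFERENCE 6 also minimizes $m(\psi)=\max_i c_{i\psi(i)}$ over tours when $f\ge0$ and $g=0$. (The case $f=0$, $g\ge0$ reduces to this one on replacing $x$ by $-x$.) Here we give the arrow $i\to j$ its actual changeover cost

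$$d(i,j)=c_{i\varphi(j)}=(a_j-b_i)^+,$$

which is nonincreasing in $i$ and nondecreasing in $j$.

**THEOREM 3.** *Suppose $f\ge0$ and $g=0$. Let $\tau$ be a spanning tree of minimal cost when $R_q$ is given the cost $d(q,q+1)$, and let its arcs have indices $q_1<\cdots<q_r$. Then $\psi'=\varphi\alpha_{q_1}\cdots\alpha_{q_r}$ is a tour, and it minimizes $m$ among all tours.*

*Proof.* The second half of the proof of Theorem 1 did not use the order of the factors, so $\psi'$ is a tour. As in (b), each factor inserts $q+1$ just after $q$. So every arrow of $\varphi^{-1}\psi'$ is either $q\to q+1$ with $R_q$ in $\tau$, or $p\to j$ with $j\le p$. An arrow of the second kind costs at most $d(p,p)$. It therefore suffices to show, for any tour $\psi$, that $m(\psi)$ is at least every $d(p,p)$ and at least the cost of every arc of $\tau$.

Build $\varphi^{-1}\psi$ by insertions and define $S$ as before. Inserting $n$ between $i$ and $j$ creates the arrow $i\to n$. By the monotonicity of $d$, this arrow costs at least as much as either arrow removed and as any arc covered. The largest arrow cost thus never falls, and $m(\psi)$ is at least every $d(p,p)$ and the cost of every arc of $S$.

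Finally, deleting an arc of $\tau$ splits $G_\varphi\cup\tau$ in two. By Lemma 2 some arc of $S$ rejoins the parts. Since $\tau$ has minimal cost, that arc costs at least as much as the deleted one. ∎

## AN EXAMPLE AND REMARKS

### Numerical Example

Take the seven jobs of reference 6, with $f=1$, $g=0$ and $H(x)=x$.

**TABLE I**

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $b_q$ | 1 | 3 | 15 | 19 | 26 | 31 | 40 |
| $a_q$ | 4 | 7 | 16 | 18 | 22 | 34 | 45 |
| $\varphi(q)$ | 2 | 1 | 3 | 7 | 5 | 6 | 4 |
| $w_q$ | 0 | 8 | 2 | 3 | 5 | 6 | |

Here $c(\varphi)=16$, and the minimal tree consists of $R_2,R_3$ of type 1 and $R_4,R_5$ of type 2. We insert 3 before 2, then 4 before 3, 5 after 4, and 6 after 5. The successive values of $\sigma$ are the cycles

$$(2\,3),\qquad(2\,4\,3),\qquad(2\,4\,5\,3),\qquad(2\,4\,5\,6\,3),$$

and the insertions cost 8, 2, 3 and 5. The tour $\varphi\sigma$ is 1-2-7-4-5-6-3-1, of cost 34.

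The tour 1-2-3-4-5-6-7-1, of cost 57, has $\sigma=(2\,3\,7)(4\,5\,6)$. The insertions of 3, 5 and 6 pay exactly for $R_2$, $R_4$ and $R_5$. The insertion of 7 between 3 and 2 costs 25 and covers $R_3,\dots,R_6$, whose total cost is only 16.

### Two By-Products

Theorem 1 and Lemma 2 of reference 6 were not needed above, but both follow at once. No insertion has negative cost, so $\varphi$ is a minimal cost permutation. Also, the interchange of $k$ and $n>k$ is the insertion of $n$ between $k$ and $k$ in the identity. By Lemma 3 it costs at least $w_k+\cdots+w_{n-1}$. Hence no cheaper spanning tree is obtained by admitting arcs between nonadjacent indices, each at the cost of its interchange.

### Relations to Earlier Proofs

The theorems and the construction are those of Gilmore and Gomory [6]. So are the splicing argument in Theorem 1 and the disjoint intervals in Lemma 3, and Lemma 1 is a case of their interchange formula. They reach the main theorem through eight lemmas and four preliminary theorems. They carry out the interchanges of (4) from left to right, and must check that no interchange disturbs the cost or type of a later one. Their lower bound needs a second, truncated cost function, an induction comparing it with the true cost, and a count of upward and downward crossings. Building (4) from the middle outward removes the first difficulty, and building an arbitrary tour by insertions removes the second.

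Later accounts [4, 7] derive the theorem from a general theory of subtour patching and pyramidal tours for permuted Monge matrices. Baki and Kabadi [2] give wider conditions under which such patching is valid, and Vairaktarakis [9] gives an algorithm that avoids interchanges. Two devices used here are familiar in this literature. One is the passage to costs of the form $\max(b_i,a_j)$; see references 4 and 10. The other is the removal and reinsertion of a largest city, which is standard for pyramidal tours. Generating all permutations by insertion into cycles is also classical.

The simplest earlier approach known to us uses Euler circuits. It is found in Atallah and Kosaraju [1], in a related form in Ball and Magazine [3], and in the usual solution of an olympiad problem [8]. Reference 5 has a recent account. One forms a network on the $2N$ states, adds the moves needed to balance the crossings of each gap, and connects the result by a doubled spanning tree. One then takes an Euler circuit and shortcuts it. This gives a minimal tour, but by a different construction with a tree in a different graph. To obtain Theorem 2 in that way, one must still relate the two tree problems and prove Theorem 1. In the present proof, the formula that gives Theorem 1 also gives the lower bound, so the network, the crossing count and the comparison of trees all disappear.

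These descriptions of the later literature concern its general methods and do not rest on a line-by-line comparison. We claim no novelty for the separate devices. The contribution is the observation that one insertion formula, with the covering rule (6), proves both halves of the theorem.
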